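\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sparse recovery by covariance learning in EKI]{Covariance learning in ensemble Kalman inversion: sparse recovery and the role of variance inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weissmann, Chada, Schillings and Tong proposed to combine Tikhonov ensemble Kalman inversion with gradient steps that learn the eigenvalues of the prior covariance. The objective behind this scheme is unbounded below, so it is not clear what the scheme computes. We show that for underdetermined linear problems, in the large ensemble limit, it is a compressed sensing decoder whose power depends on variance inflation. Let the forward matrix have orthogonal rows of squared length $\kappa$. With a small multiplicative inflation, every $s$-sparse unknown in $\R^d$ is recovered, stably under noise, once the restricted isometry constant $\delta_{2s}$ is below an absolute constant. Hence $O(s\log(ed/s))$ random measurements suffice. Without inflation the ensemble remembers all earlier priors, and this has a polynomial cost. Recovery still holds if $\delta_{2s}\le c\kappa^{-1/3}$, but there are matrices with $\delta_4\le 8\kappa^{-1/7}$ for which the scheme, given exact data from a $2$-sparse unknown, converges to a wrong solution.
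\end{abstract}

\maketitle

\section{Introduction}

We consider the reconstruction of an unknown $u^\dagger\in\R^d$ from data
\begin{equation}\label{eq:inv}
y=Au^\dagger+\eta\in\R^K,
\end{equation}
where $\eta$ is noise and $K$ may be much smaller than $d$. Ensemble Kalman inversion (EKI) \cite{ILS13} treats such problems by applying Kalman updates to a set of particles, and Tikhonov EKI (TEKI) \cite{CST20} includes a Gaussian prior in every update. In \cite[Algorithm 3]{WCST22} this prior is learned during the iteration. In a fixed eigenbasis its covariance is $D(\theta)=\diag(1/\theta_1,\dots,1/\theta_d)$, and TEKI steps in $u$ alternate with gradient steps in $\theta$ for
\begin{equation}\label{eq:map}
\mathcal I(u,\theta)=\frac1{2\gamma^2}\|Au-y\|^2+\frac12\sum_{k=1}^d\bigl(\theta_ku_k^2-\log\theta_k\bigr).
\end{equation}
Here $\Gamma=\gamma^2I$ is the noise covariance used by the algorithm.

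The functional \eqref{eq:map} has no minimizer: it tends to $-\infty$ if any $u_k$ is set to zero and $\theta_k\to\infty$. The outcome is therefore decided by the dynamics. We ask which solution of \eqref{eq:inv} covariance learning selects, and whether it matters that the inner solver is an ensemble Kalman method. We find that it selects the sparse solution, but that the memory of the ensemble can destroy this selection unless the variance is inflated.

\subsection{Literature overview}
The linear convergence theory of EKI goes back to \cite{SS17,BSWW19}; see \cite{CRS25} for the mean-field viewpoint. In \cite{SS17,BSWW19,WCST22} variance inflation serves to obtain or accelerate convergence to a given minimizer. The theorem on time-varying regularization in \cite{WCST22} assumes a learning process of finite total variation. It does not apply here, since most precisions $\theta_k$ diverge.

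Sparsity has been built into ensemble Kalman methods by a change of variables \cite{Lee21}, by thresholding \cite{SSW22}, by non-smooth penalties \cite{W26} and by generalized gamma hyperpriors \cite{KSS22}. The last work builds on the hierarchical models of \cite{CPSS20}, and supports its non-convex variants by experiments. Reconstruction error bounds for such models were proved in \cite{SW24}. They concern the minimizers of convex objectives.

Exact minimization of \eqref{eq:map} in $\theta$ gives the weights $u_k^{-2}$ of FOCUSS \cite{GR97}, a form of iteratively reweighted least squares (IRLS). Chartrand and Yin \cite{CY08} observed that smoothing these weights, with a decreasing smoothing parameter, greatly improves recovery. The recovery guarantees for IRLS in \cite{DDFG10,KMS21} are global for the convex $\ell_1$ weights, and those for non-convex weights in \cite{DDFG10} are local. Sparse recovery as an implicit effect of gradient descent was shown in \cite{VKR19}, for restricted isometry constants of order at most $s^{-1/2}$. None of these methods accumulates its past weights, as a Kalman update does. We are not aware of an earlier sparse recovery theorem for an ensemble Kalman method with a learned covariance.

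\subsection{Contributions of this work}
We assume $AA^\top=\kappa I$. For columns of unit length, $\kappa=d/K$ is the undersampling ratio. We study the large ensemble limit, which square-root ensembles with $d+1$ particles reproduce exactly.
\begin{itemize}
\item With multiplicative inflation, we prove that covariance learning recovers all $s$-sparse unknowns under a dimension-free restricted isometry condition (Theorem \ref{thm:main}). The number of measurements has the same order as for basis pursuit. The iteration starts from zero, and it uses neither $s$ nor a smoothing schedule.
\item Without inflation, we prove recovery for $\delta_{2s}\le c\kappa^{-1/3}$. For random measurements this holds if $K\ge Cd^{2/5}(s\log(ed/s))^{3/5}$.
\item We show that a power of $\kappa$ cannot be avoided without inflation (Theorem \ref{thm:fail}). In our example, inflating the covariance by a factor of about $1+1/\kappa$ changes the limit from a wrong solution to the true one.
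\end{itemize}

Section \ref{sec:alg} introduces the scheme and its large ensemble limit. Section \ref{sec:rec} contains the recovery result, Section \ref{sec:fail} the counterexample, and Section \ref{sec:conc} some open questions. The two theorems are proved in the appendices. We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only.

\section{Tikhonov ensemble Kalman inversion with a learned covariance}\label{sec:alg}

\subsection{The algorithm}
Set
\[
z=\begin{bmatrix}y\\0\end{bmatrix},\qquad F=\begin{bmatrix}A\\I\end{bmatrix},\qquad
\Sigma_n=\begin{bmatrix}\gamma^2I&0\\0&D(\theta_n^J)\end{bmatrix}.
\]
We start from independent particles $u_0^{(j)}\sim\mathcal N(0,I)$, $1\le j\le J$, and from $\theta^J_0=(1,\dots,1)$. Let $\bar u_n$ and $C(u_n)$ be the sample mean and covariance. For $\rho\in(0,1]$ and independent standard Gaussian vectors $\xi_n^{(j)}$, one step reads
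\begin{equation}\label{eq:alg}
\begin{split}
\hat u_n^{(j)}&=\bar u_n+\rho^{-1/2}(u_n^{(j)}-\bar u_n),\qquad \hat C_n=\rho^{-1}C(u_n),\\
u_{n+1}^{(j)}&=\hat u_n^{(j)}+\hat C_nF^\top(F\hat C_nF^\top+\Sigma_n)^{-1}\bigl(z-F\hat u_n^{(j)}-\Sigma_n^{1/2}\xi_n^{(j)}\bigr),\\
\theta^J_{n+1,k}&=\theta^J_{n,k}+\frac1{2\theta^J_{n,k}}-\frac12\bar u_{n,k}^2.
\end{split}
\end{equation}
The first line is multiplicative variance inflation. For $\rho=1$ it has no effect, and we obtain the covariance learning scheme of \cite{WCST22}. We perturb both blocks, as in the TEKI update of \cite[Section 2]{WCST22}; the pseudocode there displays the perturbation in the data block only.

\subsection{Linear setting: the large ensemble limit}
Starting from $m_0=0$, $C_0=I$ and $\theta_0=(1,\dots,1)$, define
\begin{equation}\label{eq:mf}
\begin{split}
C_{n+1}^{-1}&=\rho C_n^{-1}+\gamma^{-2}A^\top A+\diag(\theta_n),\\
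C_{n+1}^{-1}m_{n+1}&=\rho C_n^{-1}m_n+\gamma^{-2}A^\top y,\\
\theta_{n+1,k}&=\theta_{n,k}+\frac1{2\theta_{n,k}}-\frac12m_{n,k}^2.
\end{split}
\end{equation}
The following consistency statement is standard.

\begin{proposition}\label{prop:mf}
Let $\gamma>0$ and suppose that $\theta_0,\dots,\theta_n$ have positive entries. Then $(\bar u_n,C(u_n),\theta_n^J)\to(m_n,C_n,\theta_n)$ in probability as $J\to\infty$.
\end{proposition}
\begin{proof}
We use induction on $n$. The triple after a step is a continuous function of the triple before it, of the sample mean and covariance of the $\xi_n^{(j)}$, and of their sample cross-covariance with the particles. The last three quantities tend to $0$, $I$ and $0$; the cross-covariance has conditional second moment $(K+d)\operatorname{tr}C(u_n)/J$. At these values the step is the Kalman update, whose information form is \eqref{eq:mf}.
\end{proof}

A square-root implementation \cite{TABHW03} follows \eqref{eq:mf} exactly if its initial sample mean and covariance are $0$ and $I$, which is possible for $J\ge d+1$.

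To solve the first two lines of \eqref{eq:mf}, put
\[
L_n=\sum_{i=0}^{n-1}\rho^i,\qquad \Theta_0=(1,\dots,1),\qquad \Theta_{n+1}=\rho\Theta_n+\theta_n .
\]
Then $C_n^{-1}=\gamma^{-2}L_nA^\top A+\diag(\Theta_n)$ and $C_n^{-1}m_n=\gamma^{-2}L_nA^\top y$. Hence
\begin{equation}\label{eq:mean}
m_n=D(\Theta_n)A^\top\bigl(AD(\Theta_n)A^\top+\gamma^2L_n^{-1}I\bigr)^{-1}y,\qquad n\ge1.
\end{equation}
The mean is thus regularized by the accumulated precisions $\Theta_n$. We use \eqref{eq:mean} also for $\gamma=0$, where it describes the limit $\gamma\downarrow0$ and gives $Am_n=y$. From now on we impose the following condition.

\begin{assumption}\label{ass}
We have $AA^\top=\kappa I$ for some $\kappa\ge1$.
\end{assumption}

It holds for scaled rows of an orthogonal matrix. For a general $A$ of full row rank, choosing $\Gamma$ proportional to $AA^\top$ amounts to multiplying \eqref{eq:inv} by $\sqrt\kappa(AA^\top)^{-1/2}$, and our results then apply to the transformed problem. For $\gamma=0$ this transformation does not change the iterates.

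\subsection{Dynamics of the learned precisions}
Let $\theta_n^\circ$ and $\Theta_n^\circ$ be the scalar sequences produced by a coordinate whose mean is always zero. Squaring the recursion gives $n+1\le(\theta_n^\circ)^2\le1+5n/4$. Consequently
\begin{equation}\label{eq:free}
\tfrac23\sqrt n\le\Theta_n^\circ/L_n\le3\sqrt n,\qquad n\ge1,
\end{equation}
where the lower bound uses that the weights $\rho^{n-1-i}$ and the numbers $\theta_i^\circ$ are both nondecreasing in $i$.

We call $N$ \emph{admissible} if $\|m_n\|_\infty\le1$ for all $n\le N$. Since $\theta\mapsto\theta+1/(2\theta)$ increases on $[1,\infty)$, we then have $1\le\theta_{n,k}\le\theta_n^\circ$ for $n\le N+1$. In particular $m_{N+1}$ is defined. Moreover, for $n\le N$,
\begin{equation}\label{eq:sq}
|\theta_{n+1,k}-\theta_{n,k}|\le\tfrac12,\qquad
\theta_{n+1,k}^2\le\theta_{n,k}^2+\tfrac54-\theta_{n,k}m_{n,k}^2 .
\end{equation}
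For $1\le n\le N+1$ define
\[
a_{n,k}=\frac{\Theta_{n,k}}{\Theta_n^\circ}\in(0,1],\qquad p_{n,k}=\frac1{a_{n,k}}-1,\qquad
\kappa_n=\kappa+\gamma^2\frac{\Theta_n^\circ}{L_n},
\]
and $P_n=\diag(p_n)$. By \eqref{eq:free}, $\kappa\le\kappa_n\le4\kappa$ if $\gamma^2\sqrt n\le\kappa$. Formula \eqref{eq:mean} becomes
\begin{equation}\label{eq:dual}
m_n=(I+P_n)v_n,\qquad v_n=A^\top\omega_n,\qquad(\kappa_nI+AP_nA^\top)\omega_n=y.
\end{equation}
We define the \emph{interference} $e_n$ by $(\kappa_nI+P_n)v_n=u^\dagger+e_n$. Then
\begin{equation}\label{eq:scalar}
m_{n,k}=\frac{u_k^\dagger+e_{n,k}}{1+(\kappa_n-1)a_{n,k}},\qquad
|v_{n,k}|\le|u_k^\dagger+e_{n,k}|\min\{a_{n,k},\kappa^{-1}\}.
\end{equation}
The coordinates interact only through $e_n$.

\begin{remark}
The following picture guides the proofs. Coordinate $k$ leaves the free growth $\theta_{n,k}\approx\sqrt n$, and is thereby detected, when $|m_{n,k}|$ exceeds about $n^{-1/4}$. The gradient step therefore produces a decreasing threshold, similar to the one imposed in \cite{CY08}. By \eqref{eq:scalar}, a detected coefficient is fitted only when $a_{n,k}\lesssim1/\kappa$. For $\rho=1$ the sum $\Theta_{n,k}$ cannot decrease, so $n$ must first grow by a factor $\kappa^{2/3}$. During this delay the threshold keeps falling, and wrong coordinates can be detected.
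\end{remark}

\section{Recovery of sparse unknowns}\label{sec:rec}

Let $\delta_{r}=\max_{|T|\le r}\|A_T^\top A_T-I\|$ be the restricted isometry constant, where $A_T$ consists of the columns indexed by $T$. The effect of memory will be measured by
\[
\Lambda=\begin{cases}1+\bigl(\kappa(1-\rho)\bigr)^{-2},&\rho<1,\\ \kappa^{1/3},&\rho=1.\end{cases}
\]
Interference can move between coordinates, and a wrongly detected coordinate can stay detected. We therefore estimate sums over the whole run,
\[
X_k(N)=\sum_{n=1}^N\frac{v_{n,k}^2}{\sqrt n},\qquad
Y_k(N)=\frac1{\kappa^2}\sum_{n=1}^N\frac{e_{n,k}^2}{\sqrt n}.
\]
The scalar dynamics bound $X$ in terms of $Y$, and restricted isometry bounds $Y$ by a small multiple of $X$. This is a small-gain argument in the sense of control theory.

\subsection{Estimates for a single coordinate}
In this subsection we fix $k$, drop it from the notation and write $x=u_k^\dagger$.

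\begin{proposition}\label{prop:quiet}
If $N$ is admissible and $X(N)\le1/4$, then $p_n\le4X(N)$ for $1\le n\le N+1$.
\end{proposition}
\begin{proof}
Write $X=X(N)$ and suppose that $p_i\le1$ for $1\le i<n$. Since $\theta_j\le\theta_j^\circ$, we have for $i<n$
\[
\theta_i^\circ-\theta_i\le\frac12\sum_{j<i}m_j^2\le2\sum_{1\le j<i}v_j^2\le2\sqrt i\,X\le2X\theta_i^\circ .
\]
Hence $a_n\ge1-2X$ and $p_n\le4X\le1$. The claim follows by induction.
\end{proof}

\begin{proposition}\label{prop:growth}
Let $\rho=1$, let $1\le n_0\le n$, and let $n-1$ be admissible. Suppose that for a set $\mathcal B$ of steps and numbers $\chi_i,\beta\ge0$,
\[
m_i^{-2}\le\chi_i\frac{\Theta_i}{i}+\beta\quad\text{for }i\in[n_0,n)\setminus\mathcal B,
\qquad\sum_{j\ge0}\ \max_{2^jn_0\le i<2^{j+1}n_0}\chi_i\le\frac18 .
\]
Then $\Theta_n\le2\bigl(\Theta_{n_0}+8\beta n+\sum_{i\in\mathcal B,\,i<n}\theta_i\bigr)$.
\end{proposition}
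\begin{proof}
Let $q=2^jn_0<n$ and $I_j=[q,\min\{2q,n\})$. Summing \eqref{eq:sq} gives $\sum_{I_j}\theta_im_i^2\le\theta_q^2+5q/4\le4q$. As $\Theta_i$ increases,
\[
\sum_{i\in I_j\setminus\mathcal B}\theta_i\le4\Theta_n\max_{I_j}\chi_i+4\beta q .
\]
The sum of the right-hand sides over $j$ is at most $\Theta_n/2+8\beta n$. Now use $\Theta_n=\Theta_{n_0}+\sum_{n_0\le i<n}\theta_i$.
\end{proof}

The next estimate is uniform in the size of $x$. This is why no lower bound on the nonzero coefficients will be needed.

\begin{proposition}\label{prop:gain}
Let $N$ be admissible, $\gamma^2\sqrt N\le\kappa$ and $|x|\le1$. Then
\[
X(N)\lesssim\Lambda+\Lambda^2Y(N).
\]
\end{proposition}
\begin{proof}
Write $Y=Y(N)$. Call a step $n\in[1,N]$ \emph{bad} if $|e_n|>|x|/2$, and \emph{good} otherwise. By \eqref{eq:scalar}, the bad steps contribute at most $9Y$ to $X(N)$. If $x=0$, the good steps contribute nothing, so let $x\ne0$. Then
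\begin{equation}\label{eq:bad}
\sum_{n\text{ bad}}n^{-1/2}\le4\kappa^2Y/x^2,
\end{equation}
and at good steps
\begin{equation}\label{eq:good}
v_n^2\lesssim x^2\min\{a_n^2,\kappa^{-2}\},\qquad m_n^{-2}\lesssim(1+\kappa^2a_n^2)/x^2 .
\end{equation}
Let $n_0=\lceil(R\kappa^2/x^2)^2\rceil$, where $R\ge1$ is a large absolute constant. The good steps before $n_0$ contribute $\lesssim x^2\kappa^{-2}\sqrt{n_0}\lesssim1$. It remains to treat good steps in $[n_0,N]$.

\emph{Case $\rho<1$.} By \eqref{eq:sq}, $\theta_{n-j}\le\theta_n+j/2$. The mean of $j\in\{1,\dots,n\}$ under the weights $\rho^{j-1}/L_n$ is at most $1/(1-\rho)$. Hence $\Theta_n/L_n\le\theta_n+2/(1-\rho)$, and \eqref{eq:free} gives
\begin{equation}\label{eq:a}
a_n\le\frac{5\max\{\theta_n,\vartheta\}}{\sqrt n},\qquad\vartheta:=\frac R{x^2}+\frac1{1-\rho}.
\end{equation}
At a good step $n\ge n_0$ with $\theta_n\ge\vartheta$ we obtain, with constants independent of $R$,
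\[
\frac1{\theta_nm_n^2}\lesssim\frac1{x^2\theta_n}+\frac{\kappa^2\theta_n}{x^2n}\lesssim\frac1R .
\]
For large $R$ this yields $\theta_{n+1}^2\le\theta_n^2-1$. Set $V_n=(\theta_n^2-\vartheta^2-2)_+$. Then $V_{n+1}\le(V_n-1)_+$ at all good steps $n\ge n_0$, since $V_{n+1}=0$ if $\theta_n<\vartheta$. At bad steps $V_{n+1}\le V_n+5/4$. Therefore
\[
\mathbf 1\{n\text{ good},\,V_n\ge1\}\le V_n-V_{n+1}+\tfrac54\mathbf 1\{n\text{ bad}\}.
\]
We multiply by the decreasing weights $n^{-1/2}$, sum, and use \eqref{eq:bad}:
\[
\sum_{n\ge n_0\text{ good},\,V_n\ge1}n^{-1/2}\le\frac{V_{n_0}}{\sqrt{n_0}}+\frac{5\kappa^2Y}{x^2}\lesssim\frac{\kappa^2}{x^2}(1+Y).
\]
By \eqref{eq:good}, these steps contribute $\lesssim1+Y$. At the other good steps $\theta_n\le2\vartheta$. By \eqref{eq:good} and \eqref{eq:a}, they contribute
\[
\lesssim x^2\vartheta^2\sum_{n\ge n_0}n^{-3/2}\lesssim x^4\vartheta^2/\kappa^2\lesssim\Lambda .
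\]

\emph{Case $\rho=1$.} Let $B_n$ count the bad steps up to $n$. At good steps $m_n^2\gtrsim x^2/\kappa^2$, so by \eqref{eq:sq} a good step can increase $\theta_n$ only if $\theta_n\lesssim\kappa^2/x^2$. Any step increases $\theta_n^2$ by at most $5/4$. Thus $\theta_n^2\lesssim n_0+B_n$.

Since $a_i^2\le a_i\lesssim\Theta_ii^{-3/2}$, the bound \eqref{eq:good} allows us to use Proposition \ref{prop:growth} with $\mathcal B$ the bad steps, $\beta\asymp x^{-2}$ and $\chi_i\asymp\kappa^2/(x^2\sqrt i)$. The dyadic sum of $\chi_i$ is $\lesssim1/R$, hence at most $1/8$ for large $R$. We get $\Theta_n\lesssim(n_0+B_n)^{3/2}+n/x^2$, that is,
\[
a_n^2\lesssim(n_0/n)^3+(B_n/n)^3+1/(x^4n).
\]
We insert the three terms into \eqref{eq:good}. Splitting the sum at $n_0\kappa^{2/3}$, the first contributes
\[
x^2\sum_{n}n^{-1/2}\min\{(n_0/n)^3,\kappa^{-2}\}\lesssim x^2\kappa^{-2}(n_0\kappa^{2/3})^{1/2}\lesssim\kappa^{1/3}.
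\]
For the second we use $\min\{b^3,\kappa^{-2}\}\le\kappa^{-4/3}b$ and \eqref{eq:bad}, which give
\[
x^2\kappa^{-4/3}\sum_{n\le N}B_nn^{-3/2}\lesssim x^2\kappa^{-4/3}\sum_{i\text{ bad}}i^{-1/2}\lesssim\kappa^{2/3}Y .
\]
The third contributes $\lesssim x^{-2}n_0^{-1/2}\lesssim1$.
\end{proof}

\subsection{Quantification of the interference}
By \eqref{eq:dual}, $u^\dagger+e_n=P_nv_n+A^\top(y-AP_nv_n)$. This has the form of the gradient step in iterative thresholding, and we estimate it in the manner of \cite{BD09}. The vector $P_nv_n$ is not sparse, and Assumption \ref{ass} controls its tail.

\begin{proposition}\label{prop:int}
Let $n-1$ be admissible and $\delta_{2s}\le\varepsilon\le1/10$. Let $T$ contain the support of $u^\dagger$, with $|T|\le2s$ and $p_{n,k}\le\varepsilon$ for $k\notin T$. Then
\begin{align}
\|e_{n,T}\|&\le6\varepsilon\kappa_n\|v_{n,T}\|+3\|\eta\|,\label{eq:int1}\\
\|m_n-u^\dagger\|&\lesssim\kappa_n\|v_{n,T}\|+\|\eta\|\lesssim\|u^\dagger\|+\|\eta\|.\label{eq:int2}
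\end{align}
\end{proposition}
\begin{proof}
We drop $n$ from vectors and matrices. Put $r=\kappa_n\omega$, $h=(u^\dagger-Pv)_T$ and $q=A_{T^c}(Pv)_{T^c}$. Assumption \ref{ass} gives $\|q\|\le\varepsilon\kappa\|\omega\|\le\varepsilon\|r\|$. By \eqref{eq:dual}, $r=A_Th+\eta-q$. As $\|A_T\|\le1.05$, it follows that $\|r\|\le1.2(\|h\|+\|\eta\|)$. Moreover,
\[
e_T=\kappa_nv_T-h=(A_T^\top A_T-I)h+A_T^\top(\eta-q).
\]
The second equality gives $\|e_T\|\le3\varepsilon\|h\|+2\|\eta\|$. The first then gives $\|h\|\le2\kappa_n\|v_T\|+3\|\eta\|$, and \eqref{eq:int1} follows. Next, $\|m-u^\dagger\|\le\|h\|+(1+\varepsilon)\|v\|$ and $\|v\|=\sqrt\kappa\|\omega\|\le\|r\|$. This proves the first part of \eqref{eq:int2}. The second follows from $\kappa_nv_T=A_T^\top r$ and $\|r\|\le\|y\|$.
\end{proof}

\subsection{Convergence to the sparse unknown}

\begin{thm}\label{thm:main}
There are absolute constants $c\in(0,1)$ and $C>0$ with the following property. Let Assumption \ref{ass} hold, let $\rho\in(0,1]$ and $s\ge1$, and let $u^\dagger$ have at most $s$ nonzero entries. Suppose that
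\[
\delta_{2s}\le c/\Lambda,\qquad\|u^\dagger\|+\|\eta\|\le c .
\]
\begin{enumerate}
\item[(i)] Every $N\ge1$ with $\gamma^2\sqrt N\le\kappa$ and $\Lambda\|\eta\|^2\sqrt N\le cs\kappa^2$ is admissible, and
\[
\frac1N\sum_{n=1}^N\|m_n-u^\dagger\|^2\le\frac{C\Lambda s\kappa^2}{\sqrt N}.
\]
\item[(ii)] If $\gamma=0$ and $\eta=0$, then $m_n\to u^\dagger$, and the learned variances satisfy $1/\theta_{n,k}\to(u_k^\dagger)^2$ for all $k$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
The bound on $\|u^\dagger\|+\|\eta\|$ can always be achieved by rescaling the data. For $\eta\neq0$, let $N$ be the largest integer allowed by the noise condition in (i), and suppose that $N\ge1$ and $\gamma^2\le\kappa/\sqrt N$. Then the averaged iterate satisfies
\[
\Bigl\|\frac1N\sum_{n=1}^Nm_n-u^\dagger\Bigr\|\lesssim\Lambda\|\eta\| .
\]
For bounded $\Lambda$ this is the usual error bound of basis pursuit denoising. If $\gamma>0$, Proposition \ref{prop:mf} transfers (i), with $2C$ in place of $C$, to the stochastic scheme \eqref{eq:alg} with probability tending to one as $J\to\infty$.
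\end{remark}

We now turn to random measurements. Let $Q$ project onto a uniformly distributed $r$-dimensional subspace of a Euclidean space of dimension $D$. By \cite{DG03}, there is an absolute $c'>0$ such that for every unit vector $w$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:jl}
\mathbb P\Bigl(\bigl|\tfrac Dr\|Qw\|^2-1\bigr|>\tau\Bigr)\le2e^{-c'\tau^2r}.
\end{equation}

\begin{corollary}
Let $A$ consist of $K$ rows of a Haar distributed orthogonal matrix, multiplied by $\sqrt{d/K}$. There are absolute constants $C',c''>0$ such that $\delta_{2s}\le c/\Lambda$ holds with probability at least $1-2e^{-c''K/\Lambda^2}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\rho\le1-K/d$ and $K\ge C's\log(ed/s)$;
\item[(ii)] $\rho=1$ and $K\ge C'd^{2/5}\bigl(s\log(ed/s)\bigr)^{3/5}$.
\end{enumerate}
On this event Theorem \ref{thm:main} applies to all $s$-sparse unknowns simultaneously.
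\end{corollary}
\begin{proof}
Here $\kappa=d/K$. By \cite[Theorem 9.11]{FR13}, the bound \eqref{eq:jl} implies that $\delta_{2s}\le\tau$, up to a probability exponentially small in $\tau^2K$, once $K$ exceeds a constant multiple of $\tau^{-2}s\log(ed/s)$. Take $\tau=c/\Lambda$. We have $\Lambda\le2$ in case (i) and $\Lambda^2=(d/K)^{2/3}$ in case (ii).
\end{proof}

The order in (i) is the smallest for which any matrix has a small $\delta_{2s}$ \cite[Chapter 10]{FR13}. Gaussian matrices are covered by the transformation described after Assumption \ref{ass}.

\section{An example of failure without variance inflation}\label{sec:fail}

We now show that the difference between $\rho<1$ and $\rho=1$ is a property of the algorithm.

\begin{thm}\label{thm:fail}
For every sufficiently large integer $\ell$ there are a matrix $A$ with
\[
AA^\top=\kappa I,\qquad\kappa=\ell^{14},\qquad\delta_4\le8\kappa^{-1/7},
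\]
and a vector $u^\dagger$ with support $\{1,2\}$ and $\|u^\dagger\|\le c$, such that the following holds for $\gamma=0$ and $\eta=0$.
\begin{enumerate}
\item[(i)] If $\rho\le1-1/\kappa$, then $m_n\to u^\dagger$.
\item[(ii)] If $\rho=1$, then all steps are admissible, and $m_n$ converges to a vector that has $\ell^{13}+1$ nonzero entries and whose second entry is zero.
\end{enumerate}
\end{thm}

\subsection{Construction}
Let
\[
\alpha=\kappa^{-2},\qquad\sigma_-=\tfrac12(\kappa-1),\qquad\sigma_+=\sigma_--\ell^9 .
\]
We divide the columns into five classes and prescribe their first two entries.
\[
\begin{array}{l|ccccc}
\text{class}&1&2&f&+&-\\\hline
\text{number of columns}&1&1&\ell^{13}&\sigma_+/\alpha^2&\sigma_-/\alpha^2\\
\text{first two entries}&(1,0)&(0,1)&\ell^{-2}(1,1)&\alpha(1,1)&\alpha(1,-1)
\end{array}
\]
The class sizes are integers, and their sum is $d\asymp\kappa^5$. The first two rows are orthogonal and have squared length $\kappa$.

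Let $\mathcal V\subset\R^d$ be the space of vectors that sum to zero on every class, and let $\Pi$ project onto $\mathcal V$. Let $Q$ project onto a random subspace of $\mathcal V$ of dimension $\lfloor(d-5)/\kappa\rfloor\asymp\ell^{56}$. Apply \eqref{eq:jl} in $\mathcal V$, with $\tau=\ell^{-3}/2$, to the sums and differences of pairs of columns of $\Pi$. A union bound and polarization show that, for large $\ell$, some $Q$ satisfies $|\kappa Q_{kl}-\Pi_{kl}|\le\ell^{-3}$ for all $k,l$.

As the remaining rows of $A$ we take an orthonormal basis of the range of this $Q$, multiplied by $\sqrt\kappa$. The first two rows are constant on classes and hence orthogonal to $\mathcal V$, so $AA^\top=\kappa I$. The entries of $\Pi$ differ from those of $\diag(0,0,1,\dots,1)$ by at most $\ell^{-13}$. Thus all entries of $A^\top A-I$ are bounded in modulus by $\ell^{-2}+\ell^{-3}+\ell^{-13}\le2\ell^{-2}$, and $\delta_4\le8\ell^{-2}$. Finally, we set
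\[
u^\dagger=(x,\ell^{-3}x,0,\dots,0),\qquad x=c/2 .
\]

\subsection{Behavior of the iteration}
Part (i) follows from Theorem \ref{thm:main}, since $\Lambda\le2$. Part (ii) is proved in Appendix \ref{app:fail}. The mechanism is that class $f$ is detected while the first coefficient waits to be fitted. This class then explains the data of the second coefficient before that coefficient reaches the threshold. The classes $\pm$ serve to enforce Assumption \ref{ass}, and they are never detected.

\section{Conclusion}\label{sec:conc}

Covariance learning turns TEKI into a sparse recovery method, although the underlying MAP problem has no solution. With inflation, a dimension-free restricted isometry condition suffices. Without inflation, the largest constant $\delta_{2s}$ that guarantees recovery for all $s$ decays polynomially in $\kappa$ along our examples, with an exponent between $1/7$ and $1/3$.

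We have not determined this exponent, and the counterexample does not give a lower bound for random matrices. Our bound for noisy data requires stopping the iteration, and the rate in $N$ is slow. For perturbed observations we have no quantitative bound on the ensemble size. These questions, and the case of nonlinear forward maps, remain open.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (i)]
Let $S$ be the support of $u^\dagger$. Let $b\in(0,1/10]$ be a small absolute constant, put $\varepsilon=b/\Lambda$, and take $c\le b^2$. Implied constants do not depend on $b$ or $c$. The sets
\[
\mathcal A(M)=\{k\notin S:X_k(M)>\varepsilon/4\}
\]
increase with $M$. We prove by induction on $M\le N$ that $M$ is admissible and $|\mathcal A(M)|<s$. This is clear for $M=0$.

Assume the claim for $M-1$, and let $T$ be any set with $S\cup\mathcal A(M-1)\subset T$ and $|T|\le2s$. By Proposition \ref{prop:quiet}, $p_{n,k}\le\varepsilon$ for $k\notin T$ and $n\le M$. So Proposition \ref{prop:int} applies at all steps $n\le M$. For small $c$, \eqref{eq:int2} gives $\|m_M\|\le1$, and $M$ is admissible.

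Write $X_T=\sum_{k\in T}X_k(M)$, and likewise $Y_T$. We square \eqref{eq:int1} and sum over $n$. Since $\kappa_n\le4\kappa$ and $\|\eta\|^2\sqrt M/\kappa^2\le b^2s/\Lambda=\varepsilon^2\Lambda s$, we get
\[
Y_T\lesssim\varepsilon^2(X_T+\Lambda s).
\]
Proposition \ref{prop:gain} now gives
\[
X_T\lesssim\Lambda s+\Lambda^2Y_T\lesssim\Lambda s+b^2X_T .
\]
For small $b$ the last term can be absorbed, and we obtain
\begin{equation}\label{eq:closed}
X_T\lesssim\Lambda s,\qquad Y_T\lesssim\varepsilon^2\Lambda s=b\varepsilon s .
\end{equation}
Suppose that $|\mathcal A(M)|\ge s$. Then we may take $T=S\cup\mathcal A'$, where $\mathcal A(M-1)\subset\mathcal A'\subset\mathcal A(M)$ and $|\mathcal A'|=s$. For $k\notin S$, \eqref{eq:scalar} gives $X_k(M)\le Y_k(M)$. Hence $\varepsilon s/4<Y_T$, which contradicts \eqref{eq:closed} for small $b$. This completes the induction.

Finally take $M=N$ and $T=S\cup\mathcal A(N)$. By \eqref{eq:int2} and \eqref{eq:closed},
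\[
\frac1N\sum_{n=1}^N\|m_n-u^\dagger\|^2\lesssim\frac{\kappa^2X_T}{\sqrt N}+\|\eta\|^2\lesssim\frac{\Lambda s\kappa^2}{\sqrt N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Now every $N$ is allowed and $\kappa_n=\kappa$. For $T=S\cup\bigcup_M\mathcal A(M)$, the bounds \eqref{eq:closed} hold for all $M$. Fix $k\in S$. We have
\[
\frac{|u_k^\dagger|a_{n,k}}\kappa\le\frac{|u_k^\dagger|}{\kappa+p_{n,k}}\le|v_{n,k}|+\frac{|e_{n,k}|}\kappa ,
\]
and therefore $\sum_na_{n,k}^2/\sqrt n<\infty$.

The identity $\Theta_{n+1}-\Theta_n=\rho(\Theta_n-\Theta_{n-1})+\theta_n-\theta_{n-1}$ and \eqref{eq:sq} show by induction that $\Theta_{n+1,k}-\Theta_{n,k}\le L_{n+1}$, and also that $\Theta_n^\circ$ increases. By \eqref{eq:free},
\[
a_{n+1,k}\le a_{n,k}+\tfrac32(n+1)^{-1/2}.
\]
If $a_{n,k}\ge\tau>0$ for a large $n$, then $a_{i,k}\ge\tau/2$ at the preceding $\lfloor\tau\sqrt n/6\rfloor$ steps. These steps contribute $\gtrsim\tau^3$ to the series. Since the series converges, $a_{n,k}\to0$.

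It follows that $v_{n,k}=a_{n,k}m_{n,k}\to0$ for $k\in S$. By \eqref{eq:scalar} and \eqref{eq:int1}, $\|v_{n,T\setminus S}\|\le\|e_{n,T}\|/\kappa\le0.6\|v_{n,T}\|$. Hence $v_{n,T}\to0$, and \eqref{eq:int2} gives $m_n\to u^\dagger$.

For $\beta\in[0,1]$, the map $\theta\mapsto\theta+1/(2\theta)-\beta/2$ is an increasing self-map of $[1,\infty)$ whose iterates tend to $1/\beta\in[1,\infty]$. Comparison with such maps, for $\beta$ close to $(u_k^\dagger)^2$, gives the limit of $\theta_{n,k}$.
\end{proof}

\section{Proof of Theorem \ref{thm:fail}(ii)}\label{app:fail}

\begin{proof}
\emph{Step 1: reduction to two dimensions.}
We have $y=(x,x',0,\dots,0)$ with $x'=\ell^{-3}x$. If $p_n$ is constant on classes, then $\kappa I+AP_nA^\top$ preserves $\R^2\times\{0\}$, because the last $K-2$ rows annihilate vectors that are constant on classes. By induction, $\omega_n\in\R^2\times\{0\}$ and all iterates are constant on classes.

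From now on we suppress the step index. Subscripts denote classes, or the two components of $\omega$. Thus
\[
v_1=\omega_1,\qquad v_2=\omega_2,\qquad v_f=\ell^{-2}(\omega_1+\omega_2),\qquad v_\pm=\alpha(\omega_1\pm\omega_2).
\]
Put
\[
R_j=\kappa+p_j+2\sigma_-p_-,\qquad\pi=\ell^9p_f+\sigma_+p_+-\sigma_-p_-,\qquad\Delta=1+\frac\pi{R_1}+\frac\pi{R_2}.
\]
Then \eqref{eq:dual} reads $y_j=R_j\omega_j+\pi(\omega_1+\omega_2)$ for $j=1,2$. Solving gives
\begin{equation}\label{eq:solve}
\begin{gathered}
\omega_1+\omega_2=\frac{x/R_1+x'/R_2}\Delta,\qquad
\omega_2=\frac{x'-(x-x')\pi/R_1}{R_2\Delta},\\
R_1\omega_1=x-x'+R_2\omega_2 .
\end{gathered}
\end{equation}
Let $\nu=(\kappa/x)^4$ and $w_j=\kappa\omega_j/x$. To step $i$ we assign the time $t=i/\nu$. If $|v_k|\le(x/\kappa)\varphi(t)$ up to step $N$, with $\varphi$ nonincreasing, then
\begin{equation}\label{eq:riemann}
X_k(N)\le\int_0^{N/\nu}\varphi(t)^2t^{-1/2}\,dt .
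\end{equation}
By \eqref{eq:free}, we also have $\Theta_k/i\asymp\sqrt{\nu t}\,a_k$ at step $i$.

\emph{Step 2: the induction hypothesis.}
Define
\[
g(t)=\ell^{-3}\min\{1,\ \ell^{17}t^{-3/2}+\ell^5t^{-1/2}\}.
\]
Then $\int_0^\infty g^2t^{-1/2}dt\lesssim\ell^{-6}(\ell^{17/3}+\ell^5)\lesssim\ell^{-1/3}$. We claim that for large $\ell$, at every step,
\begin{gather}
p_2\le1,\qquad\sigma_\pm p_\pm\le1,\label{eq:H1}\\
a_f\le\ell^{1/12}(\ell^{12}+t)t^{-3/2},\qquad|w_2|\le\ell^{1/12}g(t),\qquad\|m\|_\infty\le1.\label{eq:H2}
\end{gather}
Whenever \eqref{eq:H1} holds,
\begin{equation}\label{eq:cons}
R_1\asymp\kappa+p_1,\qquad R_2\asymp\kappa,\qquad|\pi-\ell^9p_f|\le1,\qquad\Delta\asymp1+\ell^{-5}p_f .
\end{equation}
If the bound on $w_2$ holds as well, the last identity in \eqref{eq:solve} gives
\begin{equation}\label{eq:w1}
x/2\le R_1\omega_1\le2x,\qquad0<w_1\le2\min\{1,\kappa a_1\}.
\end{equation}
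Assume \eqref{eq:H1} and \eqref{eq:H2} at all steps $1\le i<n$. We verify them at step $n$.

\emph{Step 3: the delay of the first coordinate.}
Before step $n$, we have $m_1=(1+p_1)\omega_1\gtrsim x/(1+\kappa a_1)$, and so $m_1^{-2}\lesssim x^{-2}+\sqrt\nu\,a_1$. Apply Proposition \ref{prop:growth} with $\mathcal B=\emptyset$, $\chi_i\asymp t^{-1/2}$, $\beta\asymp x^{-2}$ and $n_0$ a large constant multiple of $\nu$, rounded up. Up to and including step $n$, this gives
\begin{equation}\label{eq:a1}
a_1\lesssim t^{-3/2}+\kappa^{-2}t^{-1/2}.
\end{equation}
Before $n_0$ the bound follows from $a_1\le1$.

Before step $n$ we also have $|v_1|\le2x/\kappa$ and $|v_f|\le3\ell^{-2}x/\kappa$. By \eqref{eq:riemann} and Proposition \ref{prop:quiet}, there is an absolute $c_1>0$ such that $p_1\le1$ for $t\le c_1$ and $p_f\le1$ for $t\le c_1\ell^8$. Since $\Theta_1$ and $\Theta_f$ never decrease, we obtain up to and including step $n$
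\begin{equation}\label{eq:delay}
p_1\lesssim1+t^{3/2},\qquad p_f\lesssim1+\ell^{-12}t^{3/2}.
\end{equation}

\emph{Step 4: the classes $2$ and $\pm$ stay undetected.}
By \eqref{eq:riemann} and \eqref{eq:H2}, $X_2(n-1)\lesssim\ell^{-1/6}$. By \eqref{eq:riemann}, \eqref{eq:w1} and \eqref{eq:a1}, $X_1(n-1)\lesssim\kappa^{1/3}$. Hence $X_\pm(n-1)\lesssim\alpha^2\kappa^{1/3}\le\kappa^{-3}$. Proposition \ref{prop:quiet} yields \eqref{eq:H1}, and with it \eqref{eq:cons}, at step $n$.

\emph{Step 5: class $f$ stays detected.}
By \eqref{eq:solve} and \eqref{eq:cons},
\begin{equation}\label{eq:mf2}
m_f=(1+p_f)\ell^{-2}(\omega_1+\omega_2)\asymp\frac x\kappa\,\ell^{-2}\,\frac{\kappa/R_1+\ell^{-3}}{a_f+\ell^{-5}} .
\end{equation}
By \eqref{eq:delay}, $R_1/\kappa\lesssim1+\ell^{-14}t^{3/2}$. Therefore
\begin{align*}
\nu^{-1/2}m_f^{-2}&\lesssim\ell^4(a_f^2+\ell^{-10})\min\{1+\ell^{-28}t^3,\ell^6\}\\
&\lesssim1+\ell^4a_f^2+a_f^2\min\{\ell^{-24}t^3,\ell^{10}\}.
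\end{align*}
Before step $n$, we bound one factor $a_f$ by $1$ in the second term and by \eqref{eq:H2} in the third. The first hypothesis of Proposition \ref{prop:growth} then holds with $\mathcal B=\emptyset$, $\beta\asymp\sqrt\nu$ and
\[
\chi_i\asymp\ell^4t^{-1/2}+\ell^{1/12}(\ell^{12}+t)\min\{\ell^{-24}t,\ \ell^{10}t^{-2}\}.
\]
Along dyadic times, the second term decays geometrically on both sides of $t=\ell^{34/3}$. Its dyadic sum is thus $\lesssim\ell^{1/12-2/3}$. The dyadic sum of the first term is small if $n_0$ is a large constant multiple of $\ell^8\nu$. The proposition gives $\Theta_f\lesssim\nu^{3/2}(\ell^{12}+t)$ at step $n$, a bound that is trivial if $n<n_0$. Hence
\begin{equation}\label{eq:af}
a_f\lesssim(\ell^{12}+t)t^{-3/2},
\end{equation}
which implies the first bound in \eqref{eq:H2} for large $\ell$.

\emph{Step 6: closing the induction.}
At step $n$, \eqref{eq:solve} gives
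\[
|w_2|\lesssim\frac{\ell^{-3}}\Delta+\frac{|\pi|}{R_1\Delta}.
\]
By \eqref{eq:cons}, $1/\Delta\lesssim\min\{1,\ell^5a_f\}$. So the first term is $\lesssim g(t)$ by \eqref{eq:af}. For the second term, \eqref{eq:cons} and \eqref{eq:delay} give
\[
\frac{|\pi|}{R_1\Delta}\lesssim\min\{\ell^9+\ell^{-3}t^{3/2},\ \kappa\}\cdot\min\{\kappa^{-1},a_1\}.
\]
By \eqref{eq:a1}, this is $\lesssim\ell^{-3}$ for $t\le\kappa^2$. For all $t$ it is
\[
\lesssim\kappa a_1\lesssim\ell^{14}t^{-3/2}+\ell^{-14}t^{-1/2},
\]
which is also $\lesssim\ell^{-3}$ for $t\ge\kappa^2$. Hence $|w_2|\lesssim g(t)$, and the second bound in \eqref{eq:H2} follows for large $\ell$.

Now \eqref{eq:w1} holds at step $n$, so $0<m_1\le R_1\omega_1\le2x\le1$. By \eqref{eq:H1}, $|m_2|$ and $|m_\pm|$ are $\lesssim x/\kappa$. By \eqref{eq:mf2}, $|m_f|\lesssim\ell^3x/\kappa$. Thus $\|m\|_\infty\le1$, and the induction is complete.

\emph{Step 7: the limit.}
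As $t\to\infty$, the bounds \eqref{eq:H2}, \eqref{eq:w1} and \eqref{eq:a1} give $\omega\to0$. Since $p_2$ and $p_\pm$ are bounded, $m_2\to0$ and $m_\pm\to0$. The first two rows of $Am=y$ then force $m_f\to\ell^{-11}x'\neq0$ and $m_1\to x-x'\ne0$.
\end{proof}

\end{document}
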